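\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\ts}{\theta_{\mathrm{seq}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Recursive Estimation in Banach Spaces:\\ The Exact Scope of the Robbins--Monro Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

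\begin{document}
\maketitle

\begin{abstract}
Recursive estimators of kernel mean embeddings are Robbins--Monro algorithms in a Hilbert space. In this paper we determine exactly how much geometry such algorithms need when the noise depends on the current estimate. For i.i.d.\ data, a stable drift and Lipschitz noise, we prove that the Robbins--Monro theorem holds in a separable Banach space if and only if the space has nontrivial Rademacher type. For merely continuous noise it holds if and only if the space is superreflexive, and for ergodic data if and only if the space is finite dimensional. The first two results are proved for an arbitrary symmetric convex set of noise values. For embeddings defined by a class of sets, they become the finiteness of the VC dimension and of the Littlestone dimension, respectively. We also show that, for contractions with bounded Lipschitz noise, the plain recursion attains the minimax rate in every geometry. The results are demonstrated on Banach spaces, on integral probability metrics, and on learning conditional return distributions in the Kolmogorov distance.
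\end{abstract}

\section{Introduction}

In {\em statistical learning} a probability distribution is often represented by its {\em mean embedding}, the expectation of a feature vector $\ell(\cdot,Y)$ in a normed space. \citet{tamas} proposed recursive estimators for kernel mean embeddings and for their conditional variants. The unconditional estimator moves the current estimate a small step towards the newest feature vector. Its consistency is deduced from the Hilbert space version \citep[Theorem 1.9]{ljung} of the theorem of \citet{robbins}. The conditional estimator moves its value $\mu_n(x)$ in the direction $k(x,X)(\ell(\cdot,Y)-\mu_n(x))$, where $k$ is a smoother. Here there is {\em feedback}: the noise of the update depends on the current estimate. Feedback is also present in temporal difference learning and in most other iterative methods.

The usual analysis of feedback expands a squared Hilbert norm. However, many natural distances between distributions or functions, such as the Kolmogorov, total variation and supremum distances, are not Hilbertian. This leads to a basic question about {\em stochastic approximation}: in which spaces is the Robbins--Monro theorem true?

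\paragraph{Related works}
Laws of large numbers suggest three different answers. The law for i.i.d.\ vectors holds in every separable Banach space \citep{ledoux}. The law for independent bounded vectors holds exactly in spaces of nontrivial type \citep{beck,pisier73}. The law for bounded martingale differences holds exactly in superreflexive spaces \citep{pisier75,pisier16}. In learning theory the last two laws correspond to the uniform Glivenko--Cantelli property \citep{alon} and to its sequential analogue \citep{rakhlin}. A recursion with feedback has i.i.d.\ data but martingale noise, so these results do not settle the question.

Several sufficient conditions are known. \citet{walk} treat linear problems in Banach spaces when the averages of the observed operators converge in norm. \citet{karandikar} treat i.i.d.\ additive noise in general Banach spaces, and more general noise under geometric assumptions. \citet{chen} handle contractions on $\mathbb{R}^d$ by smoothing the norm, at a cost that may grow with the dimension. \citet{mou} give instance dependent bounds for a variance reduced method in Banach spaces, with sample size requirements that involve entropy integrals. We do not know of an earlier necessary and sufficient condition for Lipschitz feedback.

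\paragraph{Contributions}
Our main contribution is the following classification. Each entry is necessary and sufficient for convergence under all stable drifts and all noises of the given kind.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Data & Dependence on the estimate & Banach space & Class of sets\\
\hline\hline
i.i.d. & Lipschitz or uniformly continuous & nontrivial type & finite VC dim.\\
i.i.d. & continuous or measurable & superreflexive & finite Littlestone dim.\\
ergodic & Lipschitz & finite dimension & \\
\hline
\end{tabular}
\end{center}
The first row is the central result. It gives convergence in spaces where the martingale law of large numbers is false, and where no equivalent norm is uniformly smooth. It also gives divergence in every space of trivial type, although the data are i.i.d.\ and the update rule does not depend on time. The main new device is a {\em clock}: we make the accumulated noise record the elapsed time, in a form that a Lipschitz function can read. The sufficiency proofs use two classical ideas, freezing the estimate on blocks and comparing it with a differential equation \citep{kushner,benaim,borkar}.

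Section 2 introduces the framework. In Section 3 we prove the classification, and show that data-driven batch sizes restore convergence in every separable Banach space. In Section 4 we prove that the plain recursion is minimax rate optimal for every noise set.

\paragraph{Applications}
Section 5 identifies the embeddings of distributions that support recursive estimation with feedback. As an example from reinforcement learning, we obtain a distribution-free $n^{-1/2}$ rate for distributional temporal difference learning in the Kolmogorov distance.

\section{Recursive Estimation with Feedback}

In this section we describe the recursion and the two quantities that govern its behavior. The less elementary results that we quote are stated in Appendix A.

\subsection{Statistical Framework}

Let $(\CG,\norm{\cdot})$ be a real separable Banach space. Let the {\em noise set} $K\subseteq\CG$ be closed, convex and symmetric, with $\sup_{z\in K}\norm{z}=1$. Its gauge $\norm{z}_K\doteq\inf\{t>0:z\in tK\}$ satisfies $\norm{z}\le\norm{z}_K$. The main example is the unit ball, for which $\norm{\cdot}_K=\norm{\cdot}$. Starting from a fixed $\mu_0\in\CG$, the {\em Robbins--Monro recursion} is
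\begin{equation}\label{eq:rm}
\mu_n\,\doteq\,\mu_{n-1}-a_n\big(\Lambda(\mu_{n-1})-W(\mu_{n-1},\xi_n)\big).
\end{equation}
Only the difference $\Lambda(g)-W(g,\xi)$ is observed, and we look for the root $\mu_*$ of the {\em drift} $\Lambda$. Let $\Phi_t$ be the flow of the differential equation $\dot g=-\Lambda(g)$. We assume that:
\begin{itemize}
\item[A1] {\em The data $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ elements of a standard Borel space.}
\item[A2] {\em The stepsizes $a_n\in(0,1)$ are deterministic, $\sum_n a_n=\infty$ and $\sum_n a_n^2<\infty$.}
\item[A3] {\em The drift is Lipschitz, $\Lambda(\mu_*)=0$, and for every $\varepsilon>0$ there is $T>0$ such that $\norm{\Phi_T(g)-\mu_*}\le\varepsilon+\frac12\norm{g-\mu_*}$ for all $g\in\CG$.}
\item[A4] {\em The noise $W$ is jointly measurable, and there is $\sigma>0$ such that, for all $g\in\CG$, we have $\EE\,W(g,\xi)=0$ and $\EE\norm{W(g,\xi)}_K^2\le\sigma^2(1+\norm{g})^2$.}
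\end{itemize}
Assumption A3 covers every Lipschitz drift with a globally exponentially stable flow. In particular, it covers the recursion $\mu_n=(1-a_n)\mu_{n-1}+a_n\Psi(\mu_{n-1},\xi_n)$ whenever $M(g)\doteq\EE\,\Psi(g,\xi)$ is a contraction. Here $\Lambda(g)=g-M(g)$ and $W=\Psi-M$. The choice $\Psi(g,Y)=\ell(\cdot,Y)$ gives the recursive estimator of a kernel mean embedding.

We call the noise {\em uniformly continuous} if
\[
\omega(t)\,\doteq\sup_{\norm{g-h}\le t}\EE\norm{W(g,\xi)-W(h,\xi)}\,\to\,0\qquad\text{as }t\to0.
\]
We call it {\em Lipschitz} if there is $L$ such that $\norm{W(g,\xi)-W(h,\xi)}\le L\norm{g-h}$ for all $g$, $h$ and $\xi$. We call it {\em continuous} if $W(\cdot,\xi)$ is continuous for all $\xi$.

\subsection{Complexity of the Noise Set}

Let $r=(r_1,r_2,\dots)$ be independent uniform signs, and let $[n]\doteq\{1,\dots,n\}$. A $K$-valued {\em tree} of depth $n$ is a sequence of maps $z_i:\{-1,1\}^{i-1}\to K$, for $i\in[n]$. Their values are called {\em labels}, and we write $z_i(r)$ for $z_i(r_1,\dots,r_{i-1})$.

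\begin{definition}
The Rademacher complexity and the sequential complexity of $K$ are
\[
\theta(n)\doteq\sup_{z_1,\dots,z_n\in K}\EE\,\Big\|\frac1n\sum_{i=1}^n r_iz_i\Big\|,
\qquad
\ts(n)\doteq\sup_{z}\,\EE\,\Big\|\frac1n\sum_{i=1}^n r_iz_i(r)\Big\|,
\]
where the second supremum is over the $K$-valued trees of depth $n$.
\end{definition}

Since $0\in K$, the sequence $n\theta(n)$ is nondecreasing, and $1/n\le\theta(n)\le\ts(n)\le1$. The first lemma says that small complexity makes noise average out.

\begin{lemma}\label{lem:sum}
Let $(d_i)$ be a finite martingale difference sequence with $\EE\norm{d_i}_K^2\le v^2$. Let $(a_i)$ be positive weights with sum $b$, and let $m\in\NN$ satisfy $\max_i a_i\le b/m$. Then
\[
\EE\,\Big\|\sum_i a_id_i\Big\|\,\le\,8\,v\,b\,\sqrt{\ts(m)}.
\]
If the $d_i$ are independent, then $\ts$ can be replaced by $\theta$.
\end{lemma}

\begin{proof}
For $u>0$ let $d_i'$ be $d_i\,\BI(\norm{d_i}_K\le u)$ minus its conditional expectation given the past. Then $d_i'\in2uK$ and $\EE\norm{d_i-d_i'}\le2v^2/u$. Group consecutive indices, closing a group as soon as its weight reaches $b/m$. There are at most $m$ groups, each of weight at most $2b/m$. The sums of $a_id_i'$ over the groups are martingale differences in $(4ub/m)K$, and they are independent if the $d_i$ are. By Theorem \ref{thm:symm},
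\[
\EE\,\Big\|\sum_i a_id_i\Big\|\,\le\,8ub\,\ts(m)+2bv^2/u,
\]
and the same holds with $\theta$ in the independent case. It remains to optimize in $u$.
\end{proof}

The second lemma says that large complexity provides bad configurations far from any given finite dimensional subspace.

\begin{lemma}\label{lem:config}
\begin{enumerate}[label=(\roman*)]
\item If $\theta(n)\not\to0$, then there is $\delta\in(0,1]$ with the following property. For every finite dimensional subspace $F$ and every $N$ there are $z_1,\dots,z_N\in K$ such that
\begin{equation}\label{eq:l1}
\dist\Big(\sum_{j}c_jz_j,\,F\Big)\,\ge\,\delta\sum_j|c_j|\qquad\text{for all }c\in\mathbb{R}^N.
\end{equation}
\item If $\ts(n)\not\to0$, then there is $\alpha\in(0,1]$ with the following property. For every finite dimensional subspace $F$ and every $N$ there are a $K$-valued tree $z$ and a $[-1,1]$-valued tree $y$ of depth $N$ such that the labels of $z$ are linearly independent modulo $F$, and for every $r$ some functional $f$ with $\norm{f}\le1$ and $f|_F=0$ satisfies
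\begin{equation}\label{eq:shatter}
r_i\big(f(z_i(r))-y_i(r)\big)\,\ge\,\alpha\qquad\text{for all }i\in[N].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose functionals $f_1,\dots,f_p$ of norm one such that $\norm{v}\le2\max_j|f_j(v)|$ on $F$. Applying this to a nearest point of $F$ gives
\[
\norm{g}\,\le\,3\dist(g,F)+2\max_j|f_j(g)|\qquad\text{for all }g\in\CG.
\]
For $g=\frac1n\sum_ir_iz_i(r)$, the maximum has expectation at most $\sqrt{p/n}$. Hence passing to the quotient $\CG/F$ decreases the upper limit of either complexity by a factor of at most $3$, whatever $F$ is. Part $(i)$ follows from Theorem \ref{thm:elton}, applied in $\CG/F$.

For $(ii)$, Theorem \ref{thm:rst} applied in $\CG/F$ gives \eqref{eq:shatter} with a margin $2\alpha$ that does not depend on $F$ or $N$. We have $|y_i|\le1$, because both values of $r_i$ are realized. The first paragraph also shows that $K$ lies in no finite dimensional subspace. We can therefore replace the labels $z$, one after the other, by $(1-\alpha/2)z+(\alpha/2)v$ with suitable $v\in K$, so that they become linearly independent modulo $F$. Each label moves by at most $\alpha$.
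\end{proof}

\section{Universal Consistency}

\subsection{Characterization Theorems}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item We have $\theta(n)\to0$.
\item Whenever A1--A4 hold and the noise is uniformly continuous, $\mu_n\to\mu_*$ almost surely.
\item There is a stepsize sequence satisfying A2 such that, for $\Lambda(g)=g$, we have $\mu_n\to0$ in probability for all $\mu_0$, all i.i.d.\ data and all centered, $K$-valued, Lipschitz noises.
\end{enumerate}
If $(a)$ fails, then there are $c,L>0$ with the following property. For every stepsize sequence satisfying A2 there is a problem as in $(c)$, with Lipschitz constant $L$, for which $\norm{\mu_n}\ge c$ holds for all $n$ and for every realization of the data.
\end{theorem}

\begin{theorem}\label{thm:seq}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
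\item We have $\ts(n)\to0$.
\item Whenever A1--A4 hold, $\mu_n\to\mu_*$ almost surely.
\item There is a stepsize sequence satisfying A2 such that, for $\Lambda(g)=g$, we have $\mu_n\to0$ in probability for all $\mu_0$, all i.i.d.\ data and all centered, $K$-valued, continuous noises.
\end{enumerate}
\end{theorem}

In both theorems, $(b)$ requires no rate for the complexity, no monotonicity of the stepsizes and no boundedness of the iterates. The classical conditions A2 do not have to be adapted to the space. Statement $(c)$ asks only for one stepsize sequence and the simplest drift, and it clearly follows from $(b)$. The other implications are proved in the next three subsections.

\subsection{Sufficiency}

In all convergence proofs of Section 3 we translate the space so that $\mu_*=0$, which only changes $\sigma$. Let $\lambda$ be the Lipschitz constant of $\Lambda$. We start with a deterministic lemma.

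\begin{lemma}\label{lem:ode}
Assume A3. For every $\varepsilon\in(0,1]$ there is $\eta>0$ with the following property. Let $b_k>0$, $b_k\to0$ and $\sum_kb_k=\infty$. Let $(g_k)$ be a sequence in $\CG$, and put
\[
\rho_k\,\doteq\,\frac{\norm{g_k-g_{k-1}+b_k\Lambda(g_{k-1})}}{1+\norm{g_{k-1}}}.
\]
Then $\limsup_k\norm{g_k}\le\varepsilon$, provided that
\begin{equation}\label{eq:window}
\limsup_{j\to\infty}\sum_{k>j\,:\;b_{j+1}+\dots+b_k\le T}\rho_k\;\le\;\eta\,T\qquad\text{for all }T\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be given by A3 for $\varepsilon/8$, and let $\eta\le1/(T+2)$. For large $k$, let $j<k$ be the largest index with $t\doteq b_{j+1}+\dots+b_k\ge T$. As $k\to\infty$, we have $j\to\infty$ and $t\to T$, and eventually $\sum_{i=j+1}^k\rho_i\le\eta(T+2)$. Since $1+\norm{g_i}\le(1+\lambda b_i+\rho_i)(1+\norm{g_{i-1}})$, we get
\[
1+\norm{g_i}\,\le\,e^{\lambda t+1}(1+\norm{g_j})\qquad\text{for }j\le i\le k.
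\]
The map $\Phi_s$ is $e^{\lambda s}$-Lipschitz, and $\norm{\Phi_b(g)-g+b\Lambda(g)}\le\lambda^2b^2e^{\lambda b}\norm{g}$. Telescoping gives
\[
\norm{g_k-\Phi_t(g_j)}\,\le\,e^{\lambda t}\sum_{i=j+1}^k\norm{g_i-\Phi_{b_i}(g_{i-1})}\,\le\,(C\eta+o(1))(1+\norm{g_j}),
\]
where $C$ depends only on $\lambda$ and $T$. Moreover, $\norm{\Phi_t(g_j)-\Phi_T(g_j)}=o(1)\norm{g_j}$. If we also choose $C\eta\le\varepsilon/16$, then A3 yields $\norm{g_k}\le\varepsilon/4+\frac34\norm{g_j}$ for all large $k$. By induction $(g_k)$ is bounded, and taking upper limits finishes the proof.
\end{proof}

If $(\rho_k)$ is adapted to a filtration $(\CF_k)$, then \eqref{eq:window} holds almost surely as soon as
\begin{equation}\label{eq:crit}
\sum_kb_k^2<\infty,\qquad\EE[\rho_k^2]=O(b_k^2),\qquad\EE[\rho_k\,|\,\CF_{k-1}]\le\eta\,b_k\quad\text{for large }k.
\end{equation}
Indeed, the real martingale $\sum_k(\rho_k-\EE[\rho_k\,|\,\CF_{k-1}])$ is then bounded in $L_2$, so it converges.

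\begin{proof}[Proof of $(a)\Rightarrow(b)$ in Theorems \ref{thm:main} and \ref{thm:seq}]
Fix $\varepsilon\in(0,1]$ and take $\eta$ from Lemma \ref{lem:ode}. Choose $m$ such that $16\sigma\sqrt{\theta(m)}\le\eta/4$, with $\ts$ in place of $\theta$ for Theorem \ref{thm:seq}.

Cut $\NN$ into consecutive blocks $I_k$, closing a block as soon as its weight $b_k\doteq\sum_{i\in I_k}a_i$ reaches $m\max_{i\in I_k}a_i$. The blocks are finite by A2, and
\[
m\max_{i\in I_k}a_i\,\le\,b_k\,\le\,(m+1)\max_{i\in I_k}a_i.
\]
Thus $\sum_kb_k=\infty$ and $\sum_kb_k^2<\infty$. Let $g_k$ be the iterate at the end of $I_k$, and let $\CF_k$ be generated by the data up to that time. We verify \eqref{eq:crit}.

Condition on $\CF_{k-1}$, and write $g\doteq g_{k-1}$ and $G\doteq1+\norm{g}$. By A4, step $i$ multiplies the $L_2$ norm of $1+\norm{\mu_{i-1}}$ by at most $1+(\lambda+\sigma)a_i$. For large $k$ this norm therefore stays below $2G$ throughout the block. Hence the path length $V_k\doteq\sum_{i\in I_k}\norm{\mu_i-\mu_{i-1}}$ satisfies
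\begin{equation}\label{eq:length}
\EE[V_k^2\,|\,\CF_{k-1}]^{1/2}\,\le\,2(\lambda+\sigma)\,b_k\,G.
\end{equation}
As $\rho_k\le V_k/G+\lambda b_k$, we obtain $\EE[\rho_k^2]=O(b_k^2)$. Next,
\[
g_k-g+b_k\Lambda(g)\,=\,\sum_{i\in I_k}a_i\big(\Lambda(g)-\Lambda(\mu_{i-1})\big)+\sum_{i\in I_k}a_iW(\mu_{i-1},\xi_i).
\]
By \eqref{eq:length}, the first sum has expected norm $O(b_k^2)\,G$. For Theorem \ref{thm:seq}, Lemma \ref{lem:sum} with $v=2\sigma G$ bounds the expected norm of the second sum by $\eta b_kG/4$, and \eqref{eq:crit} follows.

For Theorem \ref{thm:main}, we replace $W(\mu_{i-1},\xi_i)$ by $W(g,\xi_i)$. The new terms are conditionally independent, so Lemma \ref{lem:sum} gives the same bound using only $\theta$. To estimate the cost of the replacement, choose $s>0$ with $\omega(s)\le\eta/4$. Subdividing segments shows that $\omega(t)\le(\eta/4)(1+t/s)$ for all $t$. Since $\xi_i$ is independent of the past, the cost is at most
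\[
\sum_{i\in I_k}a_i\,\EE\big[\omega(\norm{\mu_{i-1}-g})\,\big|\,\CF_{k-1}\big]\,\le\,\eta\,b_k/4+O(b_k^2)\,G.
\]
Thus \eqref{eq:crit} holds in this case, too.

By Lemma \ref{lem:ode}, $\limsup_k\norm{g_k}\le\varepsilon$ almost surely. By \eqref{eq:length}, the squares of $V_k/(1+\norm{g_{k-1}})$ are almost surely summable, so $V_k\to0$. Consequently $\limsup_n\norm{\mu_n}\le\varepsilon$ almost surely, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Necessity for Lipschitz Noise}\label{sec:clock}

Noise supported on many $\ell_1$-like vectors does not average out for a long time, which is the mechanism behind the theorem of \citet{beck}. Any fixed distribution, however, does average out eventually. The noise must therefore keep moving to new vectors, and it has to learn from the iterate when to do so.

Fix stepsizes satisfying A2, and choose $n_0$ such that $a_n\le1/5$ for $n>n_0$. Define the times $t_0<t_1<\dots$ by $t_{n_0}\doteq0$ and $e^{t_{n-1}-t_n}\doteq1-a_n$. Then $t_n\to\infty$, and $t_n-t_{n-1}\le1/4$ for $n>n_0$. Let $z_0$ be a unit vector, $\mu_0\doteq e^{-t_0}z_0$ and $\Lambda(g)\doteq g$. If the noise takes the values $U_1,U_2,\dots$, then the $n$th iterate is
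\begin{equation}\label{eq:open}
\nu_n\,\doteq\,e^{-t_n}z_0+e^{-t_n}\sum_{i=1}^n\big(e^{t_i}-e^{t_{i-1}}\big)\,U_i.
\end{equation}

\begin{proof}[Proof of the last statement of Theorem \ref{thm:main}, and hence of $(c)\Rightarrow(a)$]
\

{\em Step 1: time dependent noise.} For $k\ge1$ let $\tau_k(t)\doteq\max(0,1-|t-k|)$, so that $\sum_k\tau_k\le1$. Let $m_k$ be the number of indices $i\ge1$ with $\tau_k(t_{i-1})>0$, and let $N_k\doteq4m_k$. Layer $0$ consists of $z_0$. For $k\ge1$, layer $k$ consists of vectors $z_{k,1},\dots,z_{k,N_k}\in K$ that satisfy \eqref{eq:l1}, where $F$ is the span of the earlier layers. Let $\xi=(\xi^{(k)})_{k\ge1}$ have independent coordinates, with $\xi^{(k)}$ uniform on $[N_k]$. The random vectors
\[
Z_k(\xi)\,\doteq\,\frac12\Big(z_{k,\xi^{(k)}}-\frac1{N_k}\sum_{j=1}^{N_k}z_{k,j}\Big)
\]
are centered and lie in $K$. Take $U_i\doteq\sum_k\tau_k(t_{i-1})Z_k(\xi_i)$ in \eqref{eq:open}, and let $S_n$ be the finite set of possible values of $\nu_n$. The layers have the deterministic weights
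\[
w_0(n)\doteq e^{-t_n},\qquad w_k(n)\doteq e^{-t_n}\sum_{i=1}^n\big(e^{t_i}-e^{t_{i-1}}\big)\tau_k(t_{i-1}).
\]
Let $k(n)\doteq\max(0,\lfloor t_n\rfloor-1)$. We need three properties of the weights:
\begin{equation}\label{eq:weights}
\begin{gathered}
w_k(n)=0\ \text{ for }k>k(n)+2,\qquad w_{k(n)}(n)\ge e^{-3},\\
w_{k(n)}(n')=e^{t_n-t_{n'}}\,w_{k(n)}(n)\ \text{ for }n'\ge n.
\end{gathered}
\end{equation}
The first and the third hold because $\tau_k$ vanishes outside $(k-1,k+1)$. The second is clear if $k(n)=0$. If $k\doteq k(n)\ge1$, then $k+1\le t_n<k+2$, and the indices with $|t_{i-1}-k|\le1/2$ alone contribute at least $\frac12e^{-t_n}(e^{k+1/2}-e^{k-1/4})\ge e^{-3}$.

{\em Step 2: the iterate shows the time.} With $c\doteq(\delta/2)^5/(8e^3)$, we claim that
\begin{equation}\label{eq:clock}
\dist(S_n,S_{n'})\,\ge\,c\,\min(1,|t_n-t_{n'}|)\qquad\text{and}\qquad\dist(0,S_n)\,\ge\,c.
\end{equation}
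Let $n<n'$, $g\in S_n$ and $h\in S_{n'}$. Write $h-g=\sum_{k=0}^Jv_k$, where $J\doteq k(n')+2$ and $v_k$ is in the span of layer $k$. Let $|v_k|$ denote the $\ell_1$ norm of its coefficients. For $k\ge1$, the two data sequences behind $g$ and $h$ together select at most $2m_k=N_k/2$ vectors of layer $k$. Every other vector of the layer has the coefficient $(w_k(n)-w_k(n'))/(2N_k)$ in $v_k$. Hence
\begin{equation}\label{eq:read}
|v_k|\,\ge\,\tfrac14\,|w_k(n')-w_k(n)|,
\end{equation}
which is also true for $k=0$. By \eqref{eq:l1}, we have $\delta|v_k|\le\norm{h-g}+\sum_{j>k}|v_j|$. Downward induction on $k$ gives
\begin{equation}\label{eq:triangular}
\norm{h-g}+\sum_{j\ge k}|v_j|\,\le\,(2/\delta)^{J-k+1}\norm{h-g}.
\end{equation}
If $k(n')\le k(n)+2$, take $k=k(n)$. Then $J-k+1\le5$, and by \eqref{eq:weights} the two weights in \eqref{eq:read} differ by at least $e^{-3}(1-e^{t_n-t_{n'}})\ge\frac12e^{-3}\min(1,t_{n'}-t_n)$. Otherwise take $k=k(n')$. Then $J-k+1=3$, $w_k(n)=0$ and $w_k(n')\ge e^{-3}$. In both cases \eqref{eq:read} and \eqref{eq:triangular} give the first part of \eqref{eq:clock}. The argument of the second case, with $g=0$, gives the second part.

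{\em Step 3: Lipschitz feedback.} For $k\ge1$ and $g\in\CG$ define
\[
\psi_k(g)\,\doteq\,\sup_{n\ge0}\,\max\Big(0,\ \tau_k(t_n)-\frac2c\dist(g,S_n)\Big).
\]
This function is $(2/c)$-Lipschitz. Since $|\tau_k(t)-\tau_k(t')|\le\min(1,|t-t'|)$, inequality \eqref{eq:clock} shows that $\psi_k=\tau_k(t_n)$ on $S_n$.

Suppose that $\psi_k(g)$ and $\psi_j(g)$ are both positive. Then there are $n$ and $n'$ with $|t_n-k|<1$, $|t_{n'}-j|<1$ and $\dist(S_n,S_{n'})<c$. By \eqref{eq:clock} we get $|t_n-t_{n'}|<1$, so $|k-j|\le2$. Thus at most three of the $\psi_k(g)$ are nonzero, and $(\psi_k)_{k\ge1}$ is a $(12/c)$-Lipschitz map into $\ell_1$. Put
\[
W(g,\xi)\,\doteq\,\frac{\sum_k\psi_k(g)\,Z_k(\xi)}{\max\big(1,\sum_k\psi_k(g)\big)}.
\]
This noise is centered and $K$-valued. The radial retraction onto the unit ball of $\ell_1$ is $2$-Lipschitz, so $W$ is Lipschitz with $L=24/c$. For $g\in S_{n-1}$ we have $W(g,\xi_n)=U_n$. By induction $\mu_n=\nu_n\in S_n$, and \eqref{eq:clock} gives $\norm{\mu_n}\ge c$.
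\end{proof}

The construction also defeats every deterministic schedule of mini-batches. One only has to let $m_k$ count all observations used in the steps with $\tau_k(t_{i-1})>0$.

\subsection{Necessity for Continuous Noise}

A continuous function can read the whole history from the iterate, provided that the relevant iterates form a closed discrete set.

\begin{proof}[Proof of $(c)\Rightarrow(a)$ in Theorem \ref{thm:seq}]
Assume that $\ts(n)\not\to0$. We keep $t_n$, $z_0$, $\mu_0$ and $\Lambda$ from Section \ref{sec:clock}, take $\alpha$ from Lemma \ref{lem:config}, and put $\eta\doteq\alpha^2/16$. The data are the signs $r_n$. For $k\ge1$, {\em phase} $k$ consists of the indices $n$ with $k-1\le t_{n-1}<k$, and $n_k$ is its last index.

Before a phase $k_0$, to be chosen below, let $U_n\doteq0$. For each phase $k\ge k_0$ take trees $z$ and $y$ from Lemma \ref{lem:config}$(ii)$. Their depth is the length of the phase, and $F=F_{k-1}$ is the span of $z_0$ and the labels of all earlier phases. Let $z_n$ and $y_n$ be the labels selected by the preceding signs of the current phase, and take $U_n\doteq r_nz_n$ in \eqref{eq:open}.

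For $n$ in phase $k\ge k_0$, put $p_n\doteq1-\exp(t_{n_{k-1}}-t_n)$. By \eqref{eq:shatter},
\[
\dist(\nu_n,F_{k-1})\,\ge\,\alpha\,p_n-e^{-t_n}\Big|\sum_{i=n_{k-1}+1}^na_ie^{t_i}r_iy_i\Big|.
\]
By Doob's inequality, the maximum of the last term over the phase has second moment at most $4e^{5/2}\sum a_i^2$, where the sum is over the phase. By A2 we can choose $k_0$ so large that, with probability at least $1/2$, this term is at most $\eta$ in all phases $k\ge k_0$. We claim that on this event
\begin{equation}\label{eq:good}
\dist(\nu_n,F_{k-2})\,\ge\,\eta\qquad\text{for all }n\text{ in a phase }k>k_0.
\end{equation}
If $p_n\ge\alpha/8$, then the distance from the larger space $F_{k-1}$ is already at least $\alpha^2/8-\eta=\eta$. Otherwise, we use that $\nu_n$ is within $p_n$ of $(1-p_n)\nu_{n_{k-1}}$. Since $p_{n_{k-1}}\ge1-e^{-3/4}>1/2$, the distance in \eqref{eq:good} is at least $(1-p_n)(\alpha/2-\eta)-p_n\ge\alpha/4-\eta\ge\eta$.

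Let $S$ consist of all possible values of $\nu_n$ with $n\le n_{k_0}$, and of those later values that satisfy the inequality in \eqref{eq:good}. Each phase contributes finitely many points. A point from a phase $k>k_0$ is at distance at least $\eta$ from all points up to phase $k-2$. Hence $S$ is closed and discrete.

By linear independence, a point of $S$ determines $n$ through the coefficient of $z_0$. It also determines all signs used since the start of phase $k_0$, and so it determines the next label. By Theorem \ref{thm:dugundji} there is a continuous map $\zeta:\CG\to K$ that assigns this next label to each point of $S$, where the label is zero before phase $k_0$. The noise $W(g,r)\doteq r\,\zeta(g)$ is centered, continuous and $K$-valued. On the event above, induction gives $\mu_n=\nu_n$ for all $n$. Thus $\PP(\norm{\mu_n}\ge\eta)\ge1/2$ for all $n>n_{k_0}$.
\end{proof}

\subsection{Dependent Data}

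Now let $(\xi_n)_{n\in\mathbb{Z}}$ be stationary. Let $B_q$ be the total variation distance between the law of $(\xi_i)_{i\ge q}$ and its conditional law given $(\xi_i)_{i\le0}$. The data are {\em absolutely regular} if $\beta(q)\doteq\EE B_q\to0$. Stationary aperiodic Harris recurrent Markov chains have this property.

\begin{theorem}\label{thm:dep}
Let $a_n=1/(n+1)$, and consider centered, $K$-valued, Lipschitz noises.
\begin{enumerate}[label=(\roman*)]
\item Under A3, we have $\mu_n\to\mu_*$ almost surely if the data are absolutely regular and $\theta(n)\to0$, or if the data are ergodic and $\dim\CG<\infty$.
\item If $K$ is not compact, then there are a stationary ergodic Markov chain, a noise and a starting point such that $\PP(\inf_n\norm{\mu_n}\ge c)\ge1/2$ for $\Lambda(g)=g$ and some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $(i)$, fix $\varepsilon$ and $\eta$ as in Lemma \ref{lem:ode}. We use blocks $I_k$ of a fixed length $m$, so that $kb_k\to1$. Within a block, $a_i=b_k/m+O(b_k^2)$ and the iterate moves by $O(b_k)(1+\norm{g_{k-1}})$. It therefore suffices to control $(g_k)$, and
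\[
\rho_k\le b_kR_k(g_{k-1})+O(b_k^2),\quad\text{where}\quad R_k(g)\doteq\frac{\norm{\frac1m\sum_{i\in I_k}W(g,\xi_i)}}{1+\norm{g}}\in[0,1].
\]
If a bounded sequence $(u_k)$ has Ces\`aro limit $u$, then by partial summation the sums of $b_ku_k$ over the windows in \eqref{eq:window} tend to $uT$.

In the absolutely regular case take $m=q(l+1)$. Discard the first $q$ terms of the block, and replace the conditional law of the other terms, given the entire past $\CF_{k-1}$, by their unconditional law. Then split them into $q$ progressions of $l$ terms with gap $q$. By induction on $l$, each progression is within total variation distance $l\beta(q)$ of an i.i.d.\ sample. Theorem \ref{thm:symm} gives
\[
\EE[R_k(g_{k-1})\,|\,\CF_{k-1}]\,\le\,1/l+2\theta(l)+l\beta(q)+B_{q,k},
\]
where $B_{q,k}$ is $B_q$ shifted to the start of the block. Absolute regularity makes every power of the shift ergodic, so $(B_{q,k})_k$ has Ces\`aro limit $\beta(q)$. The differences between $b_kR_k(g_{k-1})$ and their conditional expectations form a convergent series. Choosing first $l$ and then $q$ large proves \eqref{eq:window}.

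In the finite dimensional case, the sequence $H_k\doteq\sup_gR_k(g)$ is stationary. The ergodic theorem on a finite net of a large ball shows that $\EE H_1\to0$ as $m\to\infty$. The Ces\`aro limit of $(H_k)$ exists almost surely and has mean $\EE H_1$. Hence, for large $m$, condition \eqref{eq:window} holds with probability arbitrarily close to one, which is enough.

For $(ii)$, we modify Section \ref{sec:clock}. As $K$ is bounded but not totally bounded, there is $\delta\in(0,1]$ such that $K$ has points at distance at least $\delta$ from any finite dimensional subspace. So we can choose layers that consist of a single vector $z_k$ and satisfy \eqref{eq:l1}. Let $\xi_n\doteq(r_n,r_{n-1},\dots)$ for a two-sided sequence of independent signs. Let $\Sigma_k(\xi)$ be the sum of the first $N_k$ coordinates of $\xi$, where $N_k$ is odd and so large that $\PP(|\Sigma_k|\le2m_k)\le2^{-k-1}$. Put $Z_k(\xi)\doteq\operatorname{sign}(\Sigma_k(\xi))\,z_k$.

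One step changes $\Sigma_k$ by at most $2$. Hence, with probability at least $1/2$, every $Z_k(\xi_i)$ is constant over the $m_k$ consecutive steps in which it is used. Let $S_n$ contain only the values of $\nu_n$ on this event. The coefficient of $z_k$ is then $\pm w_k(n)$, so \eqref{eq:read} holds. The rest of Steps 2 and 3 is unchanged, and gives $\norm{\mu_n}\ge c$ on the same event.
\end{proof}

\subsection{Data-Driven Batch Sizes}

When $\theta(n)\not\to0$, no deterministic schedule is universally consistent. A schedule chosen from the data can be. In round $k$, at the current point $g\doteq g_{k-1}$, run through $j=k,k+1,\dots$, and each time compute two averages of $2^j$ fresh observations $\Lambda(g)-W(g,\xi)$. Stop at the first $j$ for which they differ by at most $(1+\norm{g})/k$ in norm. Then compute a third fresh average $O_k$ of the same size, and put $g_k\doteq g-a_kO_k$.

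\begin{theorem}\label{thm:batch}
Under A1--A4, in every separable Banach space and for every $K$, almost surely each round ends and $g_k\to\mu_*$.
\end{theorem}

\begin{proof}
Condition on the earlier rounds. Let $\pi_j\le\sigma$ be the expected norm of an average of $2^j$ noise terms at $g$, and let $D_j$ be the distance of the two trial averages, both divided by $1+\norm{g}$. Then $\pi_j\le\EE D_j\le2\pi_j$. By the i.i.d.\ law of large numbers in $L_1$, we have $\pi_j\to0$, so the round ends. The Efron--Stein inequality gives $\operatorname{var}(D_j)\le4\sigma^22^{-j}$. By Chebyshev's inequality, the probability of stopping at some $j$ with $\pi_j>2/k$ is at most $8\sigma^2k^22^{-k}$. Hence, with $b_k=a_k$,
\[
\EE[\rho_k\,|\,\CF_{k-1}]\le a_k\big(2/k+8\sigma^3k^22^{-k}\big)\qquad\text{and}\qquad\EE[\rho_k^2]\le\sigma^2a_k^2.
\]
Thus \eqref{eq:crit} holds for every $\eta>0$, and Lemma \ref{lem:ode} applies.
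\end{proof}

\section{Minimax Rates}

The Rademacher complexity also determines the speed of convergence. Let $\kappa\in(0,1]$ and $L\ge0$. We consider the class of problems that satisfy A1 and the following assumption.
\begin{itemize}
\item[B1] {\em We have $\Lambda(g)=g-M(g)$, where $M$ is $(1-\kappa)$-Lipschitz with fixed point $\mu_*$. The noise is jointly measurable, centered and $K$-valued, and $\omega(t)\le Lt$.}
\end{itemize}

\begin{theorem}\label{thm:rate}
Let $c\doteq4/\kappa$, $h\doteq\kappa/(8(L+2))$, $n_0\doteq\lceil2c/h\rceil$ and $a_n\doteq c/(n+n_0)$. Under A1 and B1, recursion \eqref{eq:rm} satisfies
\begin{equation}\label{eq:upper}
\EE\norm{\mu_n-\mu_*}\,\le\,\frac{2^{12}(L+2)}{\kappa^3}\,\big(1+\norm{\mu_0-\mu_*}\big)\,\theta(n)\qquad\text{for all }n\ge1.
\end{equation}
Conversely, let $n\ge2$. For every estimator that uses $n$ observations at adaptively chosen points, the supremum of the expected error over the problems with A1, B1 and $\norm{\mu_*}\le1$ is at least $\theta(n)/8$.
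\end{theorem}

The constants do not depend on $\CG$ or $K$. Thus, for fixed $\kappa$ and $L$, feedback costs only a constant factor compared with estimating a mean, in every geometry. The proof of \eqref{eq:upper} uses B1 only on a set that contains $\mu_*$ and all iterates.

\begin{proof}
Let $e_j\doteq\EE\norm{\mu_j-\mu_*}$. Consider $j<k\le n$ with $A\doteq\sum_{i=j+1}^ka_i\le h$. For $j<l\le k$ write
\[
\mu_l\,=\,\mu_j-\Big(\sum_{i=j+1}^la_i\Big)\Lambda(\mu_j)+\sum_{i=j+1}^la_iW(\mu_j,\xi_i)+\Delta_l.
\]
The vectors $(a_i/a_{j+1})W(\mu_j,\xi_i)$ lie in $K$, and they are independent given $\mu_j$. By Theorem \ref{thm:symm}, the noise sum has expected norm at most $s\doteq2a_{j+1}n\theta(n)$. With $D\doteq\max_l\EE\norm{\mu_l-\mu_j}$, assumption B1 gives $\EE\norm{\Delta_l}\le(L+2)AD$. Hence $D\le2Ae_j+s+D/8$, and so $D\le4Ae_j+2s$. Since $\norm{g-A\Lambda(g)-\mu_*}\le(1-\kappa A)\norm{g-\mu_*}$, we conclude that
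\begin{equation}\label{eq:step}
e_k\,\le\,(1-\kappa A)e_j+s+(L+2)A\,(4Ae_j+2s)\,\le\,e^{-2A/c}e_j+4a_{j+1}\,n\theta(n).
\end{equation}

All stepsizes are at most $h/2$. We can therefore choose $n=k_0>k_1>\dots>k_p=0$ so that every window $(k_{i+1},k_i]$ has weight at most $h$, and all but the earliest have weight at least $h/2$. Let $A_i\doteq\sum_{k_i<l\le n}a_l$. Comparison with an integral gives
\[
e^{A_i/c}\,\ge\,\frac{n+n_0+1}{k_i+n_0+1}.
\]
In particular, $a_{k_{i+1}+1}\le(c/n)e^{A_{i+1}/c}\le(2c/n)e^{A_i/c}$. Moreover, $A_i\ge ih/2$ for $i<p$. Iterating \eqref{eq:step} yields
\[
e_n\,\le\,e^{-2A_p/c}e_0+8c\,\theta(n)\sum_{i\ge0}e^{-ih/(2c)}\,\le\,\frac{n_0+1}{n}\,e_0+\frac{32c^2}{h}\,\theta(n).
\]
As $1/n\le\theta(n)$ and $n_0+1\le32c^2/h=2^{12}(L+2)/\kappa^3$, this proves \eqref{eq:upper}.

For the converse we use the standard argument of hidden signs. Fix $z_1,\dots,z_n\in K$ and draw the signs $r$. Let $Y\doteq r_Iz_I/2$, with $I$ uniform on $[n]$. Put $M\equiv\mu_*\doteq\frac1{2n}\sum_ir_iz_i$ and $W\doteq Y-\mu_*$. Then B1 holds, and an observation at $g$ equals $g-Y$, so it reveals at most $I$ and $r_I$.

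Given the observed indices and their signs, $\mu_*$ is a known vector plus the symmetric vector $U\doteq\frac1{2n}\sum_{i\text{ unseen}}r_iz_i$. Hence the average error of any estimator is at least $\EE\norm{U}$. The set of unseen indices is independent of $r$, and it contains each index with probability $(1-1/n)^n\ge1/4$. By Jensen's inequality, $\EE\norm{U}\ge\frac18\EE\norm{\frac1n\sum_ir_iz_i}$. It remains to take the supremum over $z_1,\dots,z_n$.
\end{proof}

\section{Demonstrative Applications}

We now specialize the noise set in three ways: to the unit ball of a Banach space, to embeddings of signed measures, and to differences of conditional distribution functions.

\subsection{Banach Spaces}

A Banach space has {\em type} $p$ if $\EE\norm{\sum_ir_iz_i}\le C(\sum_i\norm{z_i}^p)^{1/p}$ for some $C$ and all finite sequences $(z_i)$. It has {\em nontrivial type} if it has type $p$ for some $p>1$. It is {\em superreflexive} if it has an equivalent uniformly smooth norm.

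\begin{corollary}\label{cor:banach}
Let $K$ be the unit ball of $\CG$.
\begin{enumerate}[label=(\roman*)]
\item Assumptions A1--A4 with Lipschitz, or uniformly continuous, noise imply almost sure convergence if and only if $\CG$ has nontrivial type.
\item Assumptions A1--A4 with continuous, or measurable, noise imply almost sure convergence if and only if $\CG$ is superreflexive.
\item For $a_n=1/(n+1)$, assumption A3 implies almost sure convergence for all stationary ergodic data and all centered, $K$-valued, Lipschitz noises if and only if $\dim\CG<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main}, \ref{thm:seq} and \ref{thm:dep} with Theorem \ref{thm:geometry}, and recall that the unit ball is compact only in finite dimension.
\end{proof}

The first two classes differ, since there are nonreflexive spaces of type $2$ \citep{james}. In a space of type $p$, Theorem \ref{thm:rate} gives the rate $n^{-(1-1/p)}$. The spaces $\ell_1$, $c_0$, $L_1[0,1]$ and $C[0,1]$ have trivial type, so the Robbins--Monro theorem fails in them. In $\ell_1$ it fails even for linear updates that never increase the norm.

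\begin{proposition}
For all stepsizes satisfying A2 there are i.i.d.\ linear operators $A(\xi_n)$ on $\ell_1$, with $\norm{A(\xi)}\le1$ and $\EE[A(\xi)g]=0$ for all $g$, and a unit vector $\mu_0$, such that the iterates $\mu_n=(1-a_n)\mu_{n-1}+a_nA(\xi_n)\mu_{n-1}$ always satisfy $\norm{\mu_n}\ge1/2$.
\end{proposition}

\begin{proof}
Let $i_1<i_2<\dots$ be the success times of auxiliary independent trials with success probabilities $a_i$. They are finite by A2. Choose $m_j$ with $\PP(i_j>m_j)\le2^{-j-3}$, let $N_j\doteq2^{j+3}m_j$, and let the coordinates $\xi^{(j)}$ be independent and uniform on $[N_j]$. Index the basis of $\ell_1$ by the finite words $v=(v_1,\dots,v_k)$ with $v_j\in[N_j]$. Put $\mu_0\doteq e_\emptyset$ and
\[
A(\xi)\,e_v\,\doteq\,\frac12\Big(e_{(v,\,\xi^{(k+1)})}-\frac1{N_{k+1}}\sum_{u=1}^{N_{k+1}}e_{(v,u)}\Big).
\]
Fix the data. Then $\mu_n$ is the average, over the trials, of $A(\xi_{i_k})\cdots A(\xi_{i_1})e_\emptyset$, where $k$ is the number of successes up to time $n$. Let $f_j$ be $1$ on $\{\xi_i^{(j)}:i\le m_j\}$ and $-1$ on the rest of $[N_j]$. Consider the norm one functional given by $f(e_v)\doteq\prod_jf_j(v_j)$. With probability at least $7/8$ we have $i_j\le m_j$ for all $j$, and then $f$ is at least $\prod_j(1-m_j/N_j)\ge7/8$ on the product above. Otherwise it is at least $-1$. Hence $f(\mu_n)\ge(7/8)^2-1/8>1/2$.
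\end{proof}

\subsection{Integral Probability Metrics}

Let $\CH$ be a class of functions on a set $\BY$ with $\sup_{f\in\CH,\,y\in\BY}|f(y)|=1$. Let $\CG$ be the completion of the finitely supported signed measures under $\norm{\nu}\doteq\sup_{f\in\CH}|\int f\,\mathrm d\nu|$, after identifying measures at distance zero. We assume that $\CG$ is separable, which is automatic if $\BY$ is countable. Let $K$ be the closed symmetric convex hull of the Dirac measures. By convexity, $\theta$ and $\ts$ are then the worst case Rademacher complexity and the sequential Rademacher complexity of $\CH\cup(-\CH)$.

\begin{corollary}
The equivalent statements of Theorem \ref{thm:main} hold if and only if $\CH$ has finite fat-shattering dimension at every scale. Those of Theorem \ref{thm:seq} hold if and only if it has finite sequential fat-shattering dimension at every scale. For a class of indicators, the two conditions are the finiteness of the VC dimension and of the Littlestone dimension.
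\end{corollary}

\begin{proof}
These conditions are equivalent to $\theta(n)\to0$ \citep{alon} and to $\ts(n)\to0$ \citep{rakhlin}, respectively.
\end{proof}

All three possible behaviors occur for standard distances. For a bounded kernel and its mean embedding, $\ts(n)\le n^{-1/2}$, so measurable feedback is allowed. For the Kolmogorov distance on $\QQ$, half-lines have VC dimension one and infinite Littlestone dimension, so uniformly continuous feedback is allowed but continuous feedback is not. For the total variation distance on $\NN$, even Lipschitz feedback can prevent convergence. Note that the iterates of these counterexamples are signed measures.

\subsection{Conditional Distributions of Returns}

Consider a Markov reward process on a finite state space $\BX$. A transition from $x$ produces a reward $R\in\QQ$, a discount $D\in\QQ\cap[0,1]$ and a next state $X'$. The value $D=0$ means termination, and we assume that it has probability at least $\kappa>0$ from every state. We want to estimate the conditional distribution function $F_*(\cdot\,|\,x)$ of the total discounted reward, given the initial state. In each step we observe a fresh transition from every state, and apply the {\em distributional temporal difference} update
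\[
F_n(t\,|\,x)\,\doteq\,(1-a_n)F_{n-1}(t\,|\,x)+a_n
\begin{cases}
\BI(R\le t),&\text{if }D=0,\\
F_{n-1}\big((t-R)/D\,\big|\,X'\big),&\text{if }D>0,
\end{cases}
\]
starting from arbitrary distributions on $\QQ$. Such updates are commonly analyzed in the Cram\'er distance, which is Hilbertian \citep{rowland}.

\begin{corollary}
With the stepsizes of Theorem \ref{thm:rate} for $L=2$, for all reward distributions and all $n\ge1$,
\[
\EE\,\max_{x\in\BX}\,\sup_t\,\big|F_n(t\,|\,x)-F_*(t\,|\,x)\big|\,\le\,\frac{2^{15}}{\kappa^3}\cdot\frac{4+\sqrt{2\log|\BX|}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Let $\CG$ be the product of $|\BX|$ copies of the space for the Kolmogorov distance on $\QQ$, with the maximum norm. Increasing affine changes of variable preserve this distance. Hence the random target of the update is $1$-Lipschitz in $F_{n-1}$, and its mean is $(1-\kappa)$-Lipschitz with fixed point $F_*$. So the noise is $2$-Lipschitz. At each iterate, every coordinate of the noise is a difference of two distribution functions. Let $K$ be the closure of the set of such vectors.

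By convexity, the expected norm of one coordinate of $\frac1n\sum_ir_iz_i$ is at most $\frac2n\EE\max_{k\le n}|\sum_{i\le k}r_i|$, which is at most $4/\sqrt n$ by Doob's inequality. Changing one sign changes this norm by at most $2/n$, so it is sub-Gaussian with variance parameter $1/n$. Therefore $\theta(n)\le(4+\sqrt{2\log|\BX|})/\sqrt n$, and Theorem \ref{thm:rate} applies.
\end{proof}

No moment or density assumption is needed. The rewards are rational only to keep the space separable.

\section{Discussion}

We have characterized the geometries in which the Robbins--Monro recursion is universally consistent. Although its noise is a martingale difference sequence, under uniformly continuous feedback the recursion is governed by the complexity of independent sums. This complexity decides whether it converges and, for contractions with bounded Lipschitz noise, gives its minimax rate. The sequential complexity takes over when uniform continuity is weakened to continuity. Hilbert spaces satisfy both conditions, but even they do not allow general ergodic data in infinite dimension.

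Our results concern Lipschitz drifts and update rules that do not change with time, so they do not directly cover shrinking smoothers. We have also not optimized the dependence of Theorem \ref{thm:rate} on $\kappa$ and $L$. Finding the exact rates for H\"older continuous feedback, between the two regimes above, is a natural next question.

\appendix
\section*{Appendix A.}

Here we state the published results used above. The notation is that of Section 2. In the first theorem, the independent case is the usual symmetrization inequality \citep{ledoux}, and the martingale case is due to \citet{rakhlin}.

\begin{theorem}[symmetrization]\label{thm:symm}
If $d_1,\dots,d_n$ are $K$-valued martingale differences, then $\EE\norm{\sum_id_i}\le2n\,\ts(n)$. If they are independent, then $\EE\norm{\sum_id_i}\le2n\,\theta(n)$.
\end{theorem}

\begin{theorem}[\citealp{elton}]\label{thm:elton}
For every $t>0$ there is $\delta>0$ with the following property. If vectors $z_1,\dots,z_n$ in the unit ball of a real Banach space satisfy $\EE\norm{\sum_ir_iz_i}\ge tn$, then there is $I\subseteq[n]$ with $|I|\ge\delta n$ such that $\norm{\sum_{i\in I}c_iz_i}\ge\delta\sum_{i\in I}|c_i|$ for all real $c_i$.
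\end{theorem}

The next statement is the bound of \citet{rakhlin} on sequential complexity in terms of the sequential fat-shattering dimension, applied to the dual unit ball.

\begin{theorem}\label{thm:rst}
There is a universal constant $C$ with the following property. If a subset $K$ of the unit ball satisfies $\limsup_n\ts(n)>C\alpha>0$, then for every $N$ there are a $K$-valued tree $z$ and a real valued tree $y$ of depth $N$ such that, for every $r$, some functional $f$ with $\norm{f}\le1$ satisfies $r_i(f(z_i(r))-y_i(r))\ge\alpha$ for all $i\in[N]$.
\end{theorem}

The following characterizations are due to \citet{pisier73,pisier75}, building on work of Beck, James and Enflo; see also \citet{pisier16}.

\begin{theorem}\label{thm:geometry}
For the unit ball of a Banach space, $\theta(n)\to0$ if and only if the space has nontrivial type, and $\ts(n)\to0$ if and only if the space is superreflexive.
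\end{theorem}

\begin{theorem}[\citealp{dugundji}]\label{thm:dugundji}
A continuous map from a closed subset of a metric space into a convex subset of a normed space extends to a continuous map from the whole metric space into the same convex set.
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(1997)]{alon}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. {\em Journal of the ACM}, 44:615--631, 1997.

\bibitem[Beck(1962)]{beck}
A.~Beck. A convexity condition in Banach spaces and the strong law of large numbers. {\em Proceedings of the American Mathematical Society}, 13:329--334, 1962.

\bibitem[Bena\"im(1999)]{benaim}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In {\em S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Borkar and Meyn(2000)]{borkar}
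V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. {\em SIAM Journal on Control and Optimization}, 38:447--469, 2000.

\bibitem[Chen et~al.(2020)]{chen}
Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem[Dugundji(1951)]{dugundji}
J.~Dugundji. An extension of Tietze's theorem. {\em Pacific Journal of Mathematics}, 1:353--367, 1951.

\bibitem[Elton(1983)]{elton}
J.~Elton. Sign-embeddings of $\ell_1^n$. {\em Transactions of the American Mathematical Society}, 279:113--124, 1983.

\bibitem[James(1978)]{james}
R.~C. James. Nonreflexive spaces of type 2. {\em Israel Journal of Mathematics}, 30:1--13, 1978.

\bibitem[Karandikar and Rao(2024)]{karandikar}
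R.~L. Karandikar and B.~V. Rao. Stochastic approximation in infinite dimensions. arXiv:2402.17258, 2024.

\bibitem[Kushner and Yin(2003)]{kushner}
H.~J. Kushner and G.~G. Yin. {\em Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem[Ljung et~al.(1992)]{ljung}
L.~Ljung, G.~Pflug, and H.~Walk. {\em Stochastic Approximation and Optimization of Random Systems}. Birkh\"auser, 1992.

\bibitem[Mou et~al.(2022)]{mou}
W.~Mou, K.~Khamaru, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518, 2022.

\bibitem[Pisier(1973)]{pisier73}
G.~Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. {\em Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 277:991--994, 1973.

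\bibitem[Pisier(1975)]{pisier75}
G.~Pisier. Martingales with values in uniformly convex spaces. {\em Israel Journal of Mathematics}, 20:326--350, 1975.

\bibitem[Pisier(2016)]{pisier16}
G.~Pisier. {\em Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem[Rakhlin et~al.(2015)]{rakhlin}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. {\em Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem[Robbins and Monro(1951)]{robbins}
H.~Robbins and S.~Monro. A stochastic approximation method. {\em Annals of Mathematical Statistics}, 22:400--407, 1951.

\bibitem[Rowland et~al.(2018)]{rowland}
M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh. An analysis of categorical distributional reinforcement learning. In {\em International Conference on Artificial Intelligence and Statistics}, 2018.

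\bibitem[Tam\'as and Cs\'aji(2023)]{tamas}
A.~Tam\'as and B.~Cs. Cs\'aji. Recursive estimation of conditional kernel mean embeddings. arXiv:2302.05955, 2023.

\bibitem[Walk and Zsid\'o(1989)]{walk}
H.~Walk and L.~Zsid\'o. Convergence of the Robbins--Monro method for linear problems in a Banach space. {\em Journal of Mathematical Analysis and Applications}, 139:152--177, 1989.

\end{thebibliography}

\end{document}
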